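\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{hyperref}

\newcommand{\dRL}{\textsf{dRL}}
\newcommand{\dL}{\textsf{dL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vars}{\mathcal{V}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\MBV}{\mathrm{MBV}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\ode}[2]{#1\,\&\,#2}
\newcommand{\ctrl}{\mathit{ctrl}}
\newcommand{\plant}{\mathit{plant}}
\newcommand{\hole}{\bullet}

\begin{document}

\title{Simpler Proofs for Uniform Substitution and Idempotent Control Loops in
Differential Refinement Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Simpler Proofs for Differential Refinement Logic}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Prebet and
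Platzer that one-pass uniform substitution is sound for differential refinement
logic \dRL. It covers valid formulas and, when all variables are taboo, locally
sound inferences. Two lemmas suffice. The first reads a refinement as a Boolean
combination of reachability statements, from which its free variables follow
directly. The second handles terms, formulas and programs in one induction with
four cases. Their decidability theorem also receives a direct proof. It concerns
two concrete controller--plant loops with a clock, polynomial dynamics,
first-order evolution domains, and discrete loop-free controllers that do not
read the plant's derivatives. If the abstract controller is idempotent,
refinement is decidable whenever one associated safety formula is.

\keywords{Uniform substitution \and Differential refinement logic \and
Static semantics \and Hybrid systems}
\end{abstract}

\section{Introduction}

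A proof about a hybrid system is only as trustworthy as the prover kernel that
checks it. The kernel of KeYmaera~X~\cite{KeYmaeraX} instantiates its axioms by
one mechanism, uniform substitution~\cite{Church,Platzer17}, so nearly every
proof relies on that mechanism being sound. Prebet and Platzer~\cite{PP24}
extended it to differential refinement logic \dRL~\cite{LP16}, where the claim
that one hybrid program refines another is itself a formula. Their main theorem
says that uniform substitution preserves validity in \dRL, and it comes with a
version for inferences~\cite[Thms.~1 and~2]{PP24}. The proof passes through
eight lemmas, six of which are quoted from earlier papers.

This paper proves the same theorem from two lemmas and quotes no result in doing
so. The proof covers the whole logic and every substitution admitted
in~\cite{PP24}. Two changes make it shorter. The first is to state the
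coincidence lemma for the set of states from which a program can reach an
\emph{arbitrary} target set. Choice, sequence, repetition, the box modality and
refinement are then all handled by set identities. In particular, the unusual
free variables of a refinement are read off a formula, where~\cite{PP24} has to
match runs of both programs from two initial states. The second change is to
follow the computation of the substitution instead of the structure of the
substitution and of the expression. Inserting arguments into a replacement is
then an ordinary recursive call, and terms need no lemma of their own. Only
replaced symbols, sequencing and loops need individual attention. All other
operators, refinement included, share one argument.

The second main result of~\cite{PP24} concerns refinement between two loops
that each alternate a discrete controller with a clocked polynomial differential
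equation. On the fragment recalled in Section~\ref{sec:decide}, and for an
idempotent abstract controller, refinement is decidable provided that a certain
safety formula is~\cite[Thm.~4]{PP24}. This paper obtains that result from a
three-way equivalence that is proved directly from the semantics. The validity
of the individual \dRL{} axioms~\cite[Thm.~3]{PP24} is a separate matter, and is
neither used nor reproved here.

\section{Related Work}

Uniform substitution goes back to Church~\cite{Church}. Platzer developed it for
differential dynamic logic \dL, together with adjoint interpretations and the
syntactic computation of free and must-bound variables~\cite{Platzer17}. He later
introduced one-pass substitution with taboos, and the idea of proving it correct
on all variations of a fixed state~\cite{Platzer19}. Lemma~\ref{lem:subst} below
keeps that invariant, so its statement is Platzer's, as adapted to \dRL{}
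in~\cite{PP24}. What changes is the induction that proves it. Induction along a
recursive computation is itself a standard technique. Soundness of uniform
substitution has been mechanized for \dL~\cite{Bohrer17} and for differential
game logic~\cite{PlatzerAFP}, neither of which has a refinement operator. Recent
work on refactoring~\cite{PP26} builds on the calculus of~\cite{PP24}.

Coincidence is phrased with target sets in the work on hybrid
games~\cite[Lem.~4]{Platzer18}, for semantically defined free variables.
Lemma~\ref{lem:coin} combines that form with the transfer function of classical
live variable analysis~\cite{NNH}. Expressing refinement by diamond modalities
over fresh variables is also a known idea, see~\cite{LP16,Loos16}. Using sets of
states instead of fresh variables makes it apply to program constants, which may
bind every variable.

The decidability proof in~\cite[App.~F]{PP24} already perturbs a differential
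symbol to exclude zero iterations, uses the clock to recognize evolutions of
duration zero, and reads derivatives off final states. Section~\ref{sec:decide}
shows that these three observations suffice on their own. The normal form for
controllers, the rewriting of loops, and the identity argument for polynomials
in that proof all disappear. First-order descriptions of controllers are used as
in ModelPlex~\cite{ModelPlex}.

\section{Differential Refinement Logic \dRL}\label{sec:logic}

This section recalls the logic of~\cite{PP24} and establishes the one lemma
about free variables that substitution needs.

\subsection{Syntax}

The set $\Vars$ of variables contains a differential symbol $x'$ for each of its
members~$x$. Function symbols $f$ and predicate symbols $p$ have fixed arities,
$a$ ranges over program constants, and $c$ over rational numbers.

\begin{definition}[Expressions]
An \emph{expression} is a term $\theta$, formula $\phi$ or hybrid program
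$\alpha$ of the grammar
\begin{align*}
\theta,\eta &::= x \mid c \mid f(\theta_1,\dots,\theta_n) \mid \theta+\eta \mid
  \theta\cdot\eta \mid (\theta)'\\
\phi,\psi &::= \theta\le\eta \mid p(\theta_1,\dots,\theta_n) \mid \lnot\phi \mid
  \phi\land\psi \mid \forall x\,\phi \mid [\alpha]\phi \mid \alpha\le\beta\\
\alpha,\beta &::= a \mid {?\psi} \mid x:=\theta \mid x:=* \mid
  \ode{x'=\theta}{\psi} \mid \alpha\cup\beta \mid \alpha;\beta \mid \alpha^*
\end{align*}
\end{definition}
In a differential equation, $x$ and $\theta$ may be tuples, in which case
$\{x,x'\}$ is the set of all entries of $x$ and $x'$. Tests and evolution
domains are required to be differential-free in~\cite{PP24}. The soundness proof
does not need this restriction.

\subsection{Semantics}

The set of states $\nu:\Vars\to\R$ is $\St$, and $\nu_x^r$ is $\nu$ with the
value of $x$ changed to~$r$. For $U\subseteq\Vars$, let $\St_U(\omega)$ be the set
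of \emph{$U$-variations} of $\omega$, the states that agree with $\omega$ outside
$U$. Clearly
\begin{equation}\label{eq:var}
\nu\in\St_U(\omega)\quad\text{implies}\quad
\St_W(\nu)\subseteq\St_{U\cup W}(\omega).
\end{equation}
An interpretation $I$ assigns a smooth function $\R^n\to\R$ to each $n$-ary
function symbol, a truth-valued function on $\R^n$ to each $n$-ary predicate
symbol, and a map from states to sets of states to each program constant.

\begin{definition}[Semantics]\label{def:sem}
Each expression $e$ denotes a function $I\sem{e}$ on states. Its value
$I\nu\sem{e}$ at $\nu$ is a real number for a term, a truth value for a formula,
and a set of \emph{final states} for a program. Variables, numbers, function and
predicate symbols, arithmetic and connectives are evaluated at $\nu$ as usual.
Further:
\begin{enumerate}
\item $I\nu\sem{(\theta)'}=\sum_{x\in\Vars}\nu(x')\,
  \frac{\partial I\sem{\theta}}{\partial x}(\nu)$.
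\item $\forall x\,\phi$ is true at $\nu$ iff $\phi$ is true throughout
  $\St_{\{x\}}(\nu)$.
\item $[\alpha]\phi$ is true at $\nu$ iff $\phi$ is true throughout
  $I\nu\sem{\alpha}$.
\item $\alpha\le\beta$ is true at $\nu$ iff
  $I\nu\sem{\alpha}\subseteq I\nu\sem{\beta}$.
\item $I\nu\sem{a}=I(a)(\nu)$, and $I\nu\sem{?\psi}$ is $\{\nu\}$ if $\psi$ is
  true at $\nu$ and empty otherwise.
\item $I\nu\sem{x:=\theta}=\{\nu_x^r\}$ for $r=I\nu\sem{\theta}$, and
  $I\nu\sem{x:=*}=\St_{\{x\}}(\nu)$.
\item $I\nu\sem{\ode{x'=\theta}{\psi}}$ consists of the end points $\xi(r)$ of
  all solutions from $\nu$. A \emph{solution} of duration $r\ge0$ is a map
  $\xi:[0,r]\to\St_{\{x,x'\}}(\nu)$ such that $\xi(0)(x)=\nu(x)$, the formula
  $x'=\theta\land\psi$ is true at every $\xi(s)$, and, if $r>0$, the function
  $s\mapsto\xi(s)(x)$ has derivative $I\xi(s)\sem{\theta}$ at every $s$.
\item $I\nu\sem{\alpha\cup\beta}=I\nu\sem{\alpha}\cup I\nu\sem{\beta}$ and
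  $I\nu\sem{\alpha;\beta}=\bigcup_{\mu\in I\nu\sem{\alpha}}I\mu\sem{\beta}$.
\item $I\nu\sem{\alpha^*}=\bigcup_{n\ge0}I\nu\sem{\alpha^n}$, where $\alpha^0$ is
  $?\mathit{true}$ and $\alpha^{n+1}$ is $\alpha^n;\alpha$.
\end{enumerate}
\end{definition}
The value of a term is a smooth function of finitely many variables and of the
values of its function symbols of arity~0, because sums, products, compositions
and partial derivatives preserve this property. So the sum in item~1 is finite.
For a formula, $I\sem{\phi}$ is identified with the set of states where $\phi$ is
true. The formula is \emph{valid in $I$} if this set is $\St$, and \emph{valid}
if it is valid in every $I$.

\subsection{Static Semantics}

\begin{definition}[Static semantics]\label{def:static}
The free, bound and must-bound variables of programs are:
\[\small
\begin{array}{l@{\quad}l@{\quad}l@{\quad}l}
 & \FV & \BV & \MBV\\ \hline
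a & \Vars & \Vars & \emptyset\\
?\psi & \FV(\psi) & \emptyset & \emptyset\\
x:=\theta & \FV(\theta) & \{x\} & \{x\}\\
x:=* & \emptyset & \{x\} & \{x\}\\
\ode{x'{=}\theta}{\psi} & \{x\}\cup\FV(\theta)\cup\FV(\psi) & \{x,x'\} & \{x,x'\}\\
\alpha\cup\beta & \FV(\alpha)\cup\FV(\beta) & \BV(\alpha){\cup}\BV(\beta) &
  \MBV(\alpha){\cap}\MBV(\beta)\\
\alpha;\beta & \FV(\alpha){\cup}(\FV(\beta){\setminus}\MBV(\alpha)) &
  \BV(\alpha){\cup}\BV(\beta) & \MBV(\alpha){\cup}\MBV(\beta)\\
\alpha^* & \FV(\alpha) & \BV(\alpha) & \emptyset
\end{array}
\]
For $F\subseteq\Vars$, let
$L_\alpha(F)=\FV(\alpha)\cup(F\setminus\MBV(\alpha))$. Then $\FV(x)=\{x\}$ and
\begin{align*}
\FV((\theta)')&=\FV(\theta)\cup\{x':x\in\FV(\theta)\},\\
\FV(\forall x\,\phi)&=\FV(\phi)\setminus\{x\},\\
\FV([\alpha]\phi)&=L_\alpha(\FV(\phi)),\\
\FV(\alpha\le\beta)&=L_\alpha(B)\cup L_\beta(B)
  \quad\text{for }B=\BV(\alpha)\cup\BV(\beta).
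\end{align*}
The free variables of any other term or formula are those of its arguments.
\end{definition}
The last set equals
$\FV(\alpha)\cup\FV(\beta)\cup(B\setminus(\MBV(\alpha)\cap\MBV(\beta)))$, which
is how~\cite{PP24} writes it. The only deviation from~\cite[App.~B]{PP24} is that
$x$ is not counted as free in $x:=*$. This can only shrink the sets $\FV$, and so
can only admit more substitutions.

A run of $\alpha$ is a finite sequence of runs of its atomic programs, each of
which changes only its own bound variables. Hence
\begin{equation}\label{eq:bound}
I\nu\sem{\alpha}\subseteq\St_{\BV(\alpha)}(\nu).
\end{equation}

A function on states is \emph{determined by} $F\subseteq\Vars$ if it has equal
values at any two states that agree on $F$. A set of states is determined by $F$
if its indicator function is. For a fixed $I$ and any $X\subseteq\St$, write
$\dia{\alpha}X=\{\nu: I\nu\sem{\alpha}\cap X\ne\emptyset\}$.

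\begin{lemma}[Coincidence]\label{lem:coin}
In every interpretation $I$:
\begin{enumerate}
\item[(a)] $I\sem{e}$ is determined by $\FV(e)$ for every term or formula $e$.
\item[(b)] If $X\subseteq\St$ is determined by $F$, then $\dia{\alpha}X$ is
  determined by $L_\alpha(F)$.
\end{enumerate}
\end{lemma}
The proof is a structural induction (Appendix~\ref{app:sound}). The freedom to
choose $X$ in (b) is what disposes of refinements. Let
$B=\BV(\alpha)\cup\BV(\beta)$, and for $v:B\to\R$ let $X_v$ be the set of states
that equal $v$ on $B$. By~\eqref{eq:bound}, all final states of $\alpha$ and of
$\beta$ from a given state agree outside $B$, so each $X_v$ contains at most one
of them. As the sets $X_v$ cover $\St$,
\begin{equation}\label{eq:refine}
I\sem{\alpha\le\beta}=\bigcap_{v:B\to\R}
\Bigl((\dia{\alpha}X_v)^{\complement}\cup\dia{\beta}X_v\Bigr).
\end{equation}
Each $X_v$ is determined by $B$, which explains the set
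$L_\alpha(B)\cup L_\beta(B)$. For the example ${?\mathit{true}}\le x:=1$
of~\cite{PP24}, the right-hand side says that $x=v$ implies $1=v$ for all $v$.
This depends on $x$, although neither program reads $x$.

\section{Uniform Substitution}\label{sec:subst}

A \emph{uniform substitution} $\sigma$ replaces some function symbols $f$ by
terms $\sigma f$, some predicate symbols $p$ by formulas $\sigma p$, and some
program constants $a$ by programs $\sigma a$. For all other program constants,
$\sigma a=a$. Inside a replacement, the reserved function symbols
$\hole_1,\hole_2,\dots$ of arity~0 stand for the arguments.

\begin{figure}[t]
\small
\begin{align*}
\sigma^U(s(\theta_1,\dots,\theta_n))&=
  \{\hole_i\mapsto\sigma^U\theta_i\}_{i\le n}^{\emptyset}(\sigma s)
  \qquad\text{if }\FV(\sigma s)\cap U=\emptyset\\
\sigma^U((\theta)')&=(\sigma^{\Vars}\theta)'\\
\sigma^U(\forall x\,\phi)&=\forall x\,\sigma^{U\cup\{x\}}\phi\\
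\sigma^U([\alpha]\phi)&=[\sigma^U_V\alpha]\,\sigma^V\phi\\
\sigma^U(\alpha\le\beta)&=\sigma^U_V\alpha\le\sigma^U_W\beta\\[1ex]
\sigma^U_{U\cup\BV(\sigma a)}(a)&=\sigma a\\
\sigma^U_U(?\psi)&={?\sigma^U\psi}\\
\sigma^U_{U\cup\{x\}}(x:=\theta)&=(x:=\sigma^U\theta)\\
\sigma^U_{U\cup\{x\}}(x:=*)&=(x:=*)\\
\sigma^U_V(\ode{x'=\theta}{\psi})&=(\ode{x'=\sigma^V\theta}{\sigma^V\psi})
  \qquad\text{for }V=U\cup\{x,x'\}\\
\sigma^U_{V\cup W}(\alpha\cup\beta)&=\sigma^U_V\alpha\cup\sigma^U_W\beta\\
\sigma^U_W(\alpha;\beta)&=\sigma^U_V\alpha;\sigma^V_W\beta\\
\sigma^U_V(\alpha^*)&=(\sigma^V_V\alpha)^*
  \qquad\text{if }\sigma^U_V\alpha\text{ is defined}
\end{align*}
\caption{One-pass substitution~\cite{Platzer19,PP24}. Here $s$ is a function or
predicate symbol that $\sigma$ replaces. Variables and numbers stay unchanged.
All operators not shown, including unreplaced symbols, are kept, and $\sigma^U$
is applied to their arguments.}
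\label{fig:subst}
\end{figure}

Figure~\ref{fig:subst} computes $\sigma^Ue$ for a set $U$ of \emph{taboo}
variables. For a program it also returns an output taboo, shown as a subscript.
The result is \emph{defined} if the computation finishes without violating a side
condition. Taboos affect whether there is a result, but never what the result
is. The subscripts repeat the $\BV$ column of Definition~\ref{def:static} line by
line, so the output taboo of $\sigma^U_V\alpha$ is
$V=U\cup\BV(\sigma^U_V\alpha)$. With~\eqref{eq:var} and~\eqref{eq:bound}, this
gives
\begin{equation}\label{eq:taboo}
\nu\in\St_U(\omega)\quad\text{implies}\quad
I\nu\sem{\sigma^U_V\alpha}\subseteq\St_V(\omega).
\end{equation}

\subsection{Adjoint Interpretations}

For $d\in\R^n$, let $I^d$ be $I$ with $\hole_1,\dots,\hole_n$ interpreted as
$d_1,\dots,d_n$.

\begin{definition}[Adjoint interpretation~\cite{Platzer17}]
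The \emph{adjoint} $J=\sigma^*_\omega I$ is given by
\[
J(s)(d)=I^d\omega\sem{\sigma s}\qquad\text{and}\qquad J(a)=I\sem{\sigma a}
\]
for replaced function or predicate symbols $s$ and for program constants $a$. It
agrees with $I$ on all other symbols.
\end{definition}
The functions $J(f)$ are smooth by the remark after Definition~\ref{def:sem}, so
$J$ is an interpretation.

\begin{lemma}[Substitution]\label{lem:subst}
Let $e$ be a term, formula or program such that $\sigma^Ue$ is defined. For all
$I$ and $\omega$, with $J=\sigma^*_\omega I$,
\[
I\nu\sem{\sigma^Ue}=J\nu\sem{e}\qquad\text{for all }\nu\in\St_U(\omega).
\]
\end{lemma}
The proof follows the computation of $\sigma^Ue$ (Appendix~\ref{app:sound}). A
replacement has the same value at $\nu$ as at $\omega$, because these states
differ only in taboo variables. Every other operator consults its arguments only
at states that the taboos passed to them allow for.

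\subsection{Soundness of Uniform Substitution}

Both soundness statements are instances of Lemma~\ref{lem:subst}, one for the
smallest taboo and one for the largest.

\begin{theorem}[Soundness of uniform substitution~\cite{PP24}]\label{thm:us}
If $\phi$ is a valid \dRL{} formula and $\sigma^\emptyset\phi$ is defined, then
$\sigma^\emptyset\phi$ is valid.
\end{theorem}
\begin{proof}
For any $I$ and $\omega$, Lemma~\ref{lem:subst} with $\nu=\omega$ gives
$I\omega\sem{\sigma^\emptyset\phi}=(\sigma^*_\omega I)\omega\sem{\phi}$. The
latter is true since $\phi$ is valid. \qed
\end{proof}

An inference is \emph{locally sound} if every interpretation in which all its
premises are valid also makes its conclusion valid.

\begin{theorem}[Soundness for inferences~\cite{PP24}]\label{thm:usr}
If the inference from $\phi_1,\dots,\phi_n$ to $\psi$ is locally sound, then so
is the inference from $\sigma^{\Vars}\phi_1,\dots,\sigma^{\Vars}\phi_n$ to
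$\sigma^{\Vars}\psi$, provided that these formulas are defined.
\end{theorem}
\begin{proof}
Given $I$, take any $\omega$ and let $J=\sigma^*_\omega I$. As
$\St_{\Vars}(\omega)=\St$, Lemma~\ref{lem:subst} shows that each substituted
formula is valid in $I$ iff the original one is valid in $J$. Now apply local
soundness in $J$. \qed
\end{proof}

\section{Decidability of Refinement for Idempotent Control Loops}
\label{sec:decide}

An expression is \emph{concrete} if it has no function symbols, predicate symbols
or program constants, so that the interpretation is irrelevant. Call it
\emph{elementary} if it also has no loops and no differential equations. This
section compares the loops of $\alpha\equiv\ctrl_a;\plant_a$ and
$\beta\equiv\ctrl_b;\plant_b$, where
\[
\plant_a\equiv(\ode{\bar y'=p(\bar y,\bar u)}{Q}),\qquad
\plant_b\equiv(\ode{\bar y'=q(\bar y,\bar u)}{R}).
\]
Here $p,q$ are tuples of polynomials with rational coefficients, and the
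parameters $\bar u$ are distinct from $\bar y$ and $\bar y'$.

\begin{definition}[Fragment]\label{def:fragment}
Concrete programs $\alpha,\beta$ of this shape are \emph{in the fragment} if:
\begin{enumerate}
\item both plants include the equation $t'=1$ for a clock $t$ in $\bar y$;
\item both controllers bind only variables of $\bar u$;
\item both controllers and $Q$ are elementary, and no variable of $\bar y'$ is
  free in them.
\end{enumerate}
The controller $\ctrl_b$ is \emph{idempotent} if $\ctrl_b;\ctrl_b$ and $\ctrl_b$
have the same final states from every state.
\end{definition}
These are the assumptions of~\cite[Sect.~6]{PP24}. Part of condition~3 appears
there only in the proofs. They use that the controllers do not depend on
$\bar y'$, and they treat $\ctrl_a;?Q$ as a discrete loop-free
program~\cite[App.~F]{PP24}.

Refinement of the loops comes down to one condition on the controllers and one on
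the plants:
\begin{gather}
\ctrl_a;?Q\;\le\;\ctrl_b\tag{C}\label{eq:C}\\
[\ctrl_a][\plant_a]\,(p=q\land R)\tag{P}\label{eq:P}
\end{gather}

\begin{lemma}[Refinement criterion]\label{lem:crit}
Let $\alpha,\beta$ be in the fragment, with $\ctrl_b$ idempotent. The following
are equivalent:
\begin{enumerate}
\item[(i)] $\alpha^*\le\beta^*$ is valid.
\item[(ii)] Both \eqref{eq:C} and \eqref{eq:P} are valid.
\item[(iii)] $\alpha\le\beta$ is valid.
\end{enumerate}
\end{lemma}
The substance is that (i) implies (ii) (Appendix~\ref{app:decide}). Starting with
$t'=0$ forces $\beta^*$ to iterate at least once. So every final state of
$\alpha$ is also one of $\plant_b$, which gives~\eqref{eq:P}. Runs in which the
clock does not advance give~\eqref{eq:C}.

\begin{theorem}[Decidability for idempotent controllers~\cite{PP24}]
\label{thm:decide}
Consider any class of pairs $\alpha,\beta$ in the fragment with $\ctrl_b$
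idempotent. If validity of~\eqref{eq:P} is decidable on this class, then so is
validity of $\alpha^*\le\beta^*$.
\end{theorem}
By Lemma~\ref{lem:crit}, it only remains to decide~\eqref{eq:C}, which translates
into first-order real arithmetic (Appendix~\ref{app:decide}). The hypothesis
on~\eqref{eq:P} reflects the problem itself. If $\ctrl_b$ assigns arbitrary values
to all of $\bar u$, then it is idempotent and~\eqref{eq:C} is valid, so the
refinement is valid exactly when~\eqref{eq:P} is.

\section{Conclusion}

Soundness of uniform substitution for \dRL{} follows from one coincidence lemma
and one substitution lemma. Refinement costs the identity~\eqref{eq:refine} in
the first and needs no case of its own in the second. On the fragment of
Definition~\ref{def:fragment} with an idempotent abstract controller, refinement
of loops amounts to a first-order condition and one safety formula. The proof of
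this is semantic, and does not show that valid controller refinements are
derivable from the axioms, as~\cite[Lem.~9]{PP24} does. A natural next step is to
mechanize the two lemmas behind Theorems~\ref{thm:us} and~\ref{thm:usr}.

\appendix

\section{Proofs for Section~\ref{sec:logic} and Section~\ref{sec:subst}}
\label{app:sound}

\begin{proof}[Lemma~\ref{lem:coin}]
The sets determined by $F$ are closed under complements and under arbitrary
unions and intersections. They are also determined by every superset of $F$.
Prove (a) and (b) together by structural induction, with (b) for all $X$ and $F$.
\begin{enumerate}
\item \emph{First-order operators and differentials.}
Variables, numbers, symbols, arithmetic and connectives are immediate. If
$I\sem{\theta}$ is determined by $\FV(\theta)$, then so are its partial
derivatives, and those for $x\notin\FV(\theta)$ vanish. This settles $(\theta)'$.
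If $\nu,\tilde\nu$ agree on $\FV(\phi)\setminus\{x\}$, then
$\nu_x^r,\tilde\nu_x^r$ agree on $\FV(\phi)$. This settles $\forall x\,\phi$.

\item \emph{Box and refinement.}
Apply (b) to
$I\sem{[\alpha]\phi}=(\dia{\alpha}(I\sem{\phi}^\complement))^\complement$ with
$F=\FV(\phi)$, and to~\eqref{eq:refine} with $F=B$.

\item \emph{Constants, tests and compound programs.}
Every set is determined by $L_a(F)=\Vars$. For the others, the semantics gives
the identities on the left and Definition~\ref{def:static} those on the right:
\begin{align*}
\dia{?\psi}X&=I\sem{\psi}\cap X, & L_{?\psi}(F)&=\FV(\psi)\cup F,\\
\dia{\alpha\cup\beta}X&=\dia{\alpha}X\cup\dia{\beta}X, &
  L_{\alpha\cup\beta}(F)&=L_\alpha(F)\cup L_\beta(F),\\
\dia{\alpha;\beta}X&=\dia{\alpha}\dia{\beta}X, &
  L_{\alpha;\beta}(F)&=L_\alpha(L_\beta(F)),\\
\dia{\alpha^*}X&=\textstyle\bigcup_{n\ge0}\dia{\alpha}^nX, &
  L_{\alpha^*}(F)&=\FV(\alpha)\cup F.
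\end{align*}
The induction hypothesis applies directly to the first three lines. In the last,
$G=\FV(\alpha)\cup F$ satisfies $L_\alpha(G)\subseteq G$, so every
$\dia{\alpha}^nX$ is determined by $G$.

\item \emph{Assignments and differential equations.}
Let $W=\BV(\alpha)=\MBV(\alpha)$, and let $\nu,\tilde\nu$ agree on $L_\alpha(F)$.
For $\mu\in\St_W(\nu)$, let $\tilde\mu$ equal $\mu$ on $W$ and $\tilde\nu$
elsewhere. Then $\mu,\tilde\mu$ agree on $\FV(\alpha)\cup F$, so $\mu\in X$ iff
$\tilde\mu\in X$. By symmetry, it suffices to show that $\mu\in I\nu\sem{\alpha}$
implies $\tilde\mu\in I\tilde\nu\sem{\alpha}$. This is clear for $x:=*$. It holds
for $x:=\theta$ since $\theta$ has the same value at $\nu$ and $\tilde\nu$ by (a).
For $\ode{x'=\theta}{\psi}$, apply $\mu\mapsto\tilde\mu$ to every state of a
solution from $\nu$. The values of $x$ and $x'$ are unchanged, and by (a) so are
those of $\theta$ and $\psi$. As $\nu(x)=\tilde\nu(x)$, the result is a solution
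from $\tilde\nu$. \qed
\end{enumerate}
\end{proof}

\begin{proof}[Lemma~\ref{lem:subst}]
Use induction on the number of recursive calls that Fig.~\ref{fig:subst} makes
to compute $\sigma^Ue$, for all $\sigma,U,e,I,\omega,\nu$ at once. The call that
inserts arguments into a replacement counts like any other.
\begin{enumerate}
\item \emph{Replacements.}
For a program constant, the claim is the definition of $J(a)$. For
$e\equiv s(\theta_1,\dots,\theta_n)$ with $s$ replaced, put
$\tau=\{\hole_i\mapsto\sigma^U\theta_i\}_{i\le n}$ and $d_i=J\nu\sem{\theta_i}$.
The induction hypothesis gives $d_i=I\nu\sem{\sigma^U\theta_i}$, that is,
$\tau^*_\nu I=I^d$. Hence
\[
I\nu\sem{\tau^\emptyset(\sigma s)}=I^d\nu\sem{\sigma s}
=I^d\omega\sem{\sigma s}=J(s)(d)=J\nu\sem{e}.
\]
The first equality is the induction hypothesis for the call
$\tau^\emptyset(\sigma s)$, with $\nu$ in the role of $\omega$. The second is
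Lemma~\ref{lem:coin}(a), because $\nu,\omega$ agree outside $U$ and
$\FV(\sigma s)\cap U=\emptyset$.

\item \emph{Box and sequence.}
Both run a program $\alpha$ and then evaluate an expression $e_1$ at its final
states. By the induction hypothesis,
$I\nu\sem{\sigma^U_V\alpha}=J\nu\sem{\alpha}$. By~\eqref{eq:taboo}, this set lies
in $\St_V(\omega)$, where $I\sem{\sigma^Ve_1}$ and $J\sem{e_1}$ agree by the
induction hypothesis.

\item \emph{Loop.}
By the induction hypothesis, $I\sem{\sigma^V_V\alpha}$ and $J\sem{\alpha}$ agree
on $\St_V(\omega)$. By~\eqref{eq:taboo}, their final states from that set lie in
it again. As $\nu\in\St_U(\omega)\subseteq\St_V(\omega)$, the two programs have
the same final states from $\nu$ after any number of iterations.

\item \emph{All other operators.}
The operator is kept, and its arguments, if any, receive the taboo $U\cup W$.
Here $W$ is $\Vars$ for a differential, $\{x\}$ for $\forall x$, $\{x,x'\}$ for a
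differential equation, and empty otherwise. In particular, $W$ is empty for
tests, assignments, choices and refinements. In each case,
Definition~\ref{def:sem} computes the value at $\nu$ from $\nu$ and from the
values of the arguments on $\St_W(\nu)$. It does so in the same way for $I$ and
$J$, which agree on unreplaced symbols. These argument values coincide by the
induction hypothesis, since $\St_W(\nu)\subseteq\St_{U\cup W}(\omega)$
by~\eqref{eq:var}. \qed
\end{enumerate}
\end{proof}

\section{Proofs for Section~\ref{sec:decide}}\label{app:decide}

\begin{proof}[Lemma~\ref{lem:crit}]
Write $\nu\xrightarrow{\gamma}\mu$ if $\mu$ is a final state of $\gamma$ from
$\nu$. The controllers neither read nor write $\bar y'$. So a controller
transition remains one if $\bar y'$ is reset to the same values at both of its
ends. (Formally, apply Lemma~\ref{lem:coin}(b) to the set of $\bar y'$-variations
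of its final state, and then~\eqref{eq:bound}.)

\emph{(i) implies (ii).}
Take any run $\nu\xrightarrow{\ctrl_a}\mu\xrightarrow{\plant_a}\omega$, and let
$\tilde\nu=\nu_{t'}^0$. The controller ignores $t'$ and the plant overwrites it,
so also $\tilde\nu\xrightarrow{\alpha}\omega$. By (i),
\begin{equation}\label{eq:match}
\tilde\nu\xrightarrow{\beta^n}\omega\quad\text{for some }n\ge1,
\end{equation}
where $n=0$ is excluded by $\omega(t')=1$. Thus $\omega$ is a final state of both
plants, and satisfies $\bar y'=p$ as well as $\bar y'=q\land R$. This
proves~\eqref{eq:P}.

For~\eqref{eq:C}, let $\nu\xrightarrow{\ctrl_a}\mu$ with $Q$ true at $\mu$.
Setting $\bar y'$ to the value of $p$ gives a solution of $\plant_a$ from $\mu$ of
duration zero. Let $\omega$ be its end point and take a run as
in~\eqref{eq:match}. Controllers leave $t$ unchanged, and each plant step
increases $t$ by its duration. Since $\omega(t)=\tilde\nu(t)$, all plant steps of
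this run have duration zero and change only $\bar y'$. Now reset $\bar y'$ to
$\nu(\bar y')$ in all its states. The plant steps become trivial, the controller
steps remain transitions, $\tilde\nu$ becomes $\nu$, and $\omega$ becomes $\mu$.
So $n\ge1$ steps of $\ctrl_b$ lead from $\nu$ to $\mu$, and by idempotence one
step does.

\emph{(ii) implies (iii).}
Let $\nu\xrightarrow{\ctrl_a}\mu$, and let $\xi$ be a solution of $\plant_a$ from
$\mu$. Then $Q$ is true at $\xi(0)$ and hence at $\mu$, so~\eqref{eq:C} gives
$\nu\xrightarrow{\ctrl_b}\mu$. Solutions can be cut short, so every $\xi(s)$ is a
final state of $\plant_a$ from $\mu$ and satisfies $p=q\land R$ by~\eqref{eq:P}.
Therefore $\xi$ is also a solution of $\plant_b$.

\emph{(iii) implies (i).}
Apply (iii) to each iteration. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:decide}]
By Lemma~\ref{lem:crit}, it suffices to decide the elementary
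formula~\eqref{eq:C}. Expand any differentials in it into polynomials, and let
$\bar z$ list the variables that then occur. No other variable is read or
changed. Working from the inside out, describe the transitions of each program
$\gamma$ by a first-order formula $T_\gamma(\bar z,\bar w)$, with fresh $\bar w$
for the final values:
\begin{align*}
T_{?\psi}&\equiv\psi\land\bar w=\bar z, &
T_{z_i:=*}&\equiv\textstyle\bigwedge_{j\ne i}w_j=z_j,\\
T_{\gamma\cup\delta}&\equiv T_\gamma\lor T_\delta, &
T_{z_i:=\theta}&\equiv T_{z_i:=*}\land w_i=\theta,\\
T_{\gamma;\delta}&\equiv
  \exists\bar v\,(T_\gamma(\bar z,\bar v)\land T_\delta(\bar v,\bar w)).
\end{align*}
Along the way, replace $[\gamma]\psi$ by
$\forall\bar w\,(T_\gamma\to\psi(\bar w))$ and $\gamma\le\delta$ by
$\forall\bar w\,(T_\gamma\to T_\delta)$. Each step restates a clause of
Definition~\ref{def:sem}, so the result is equivalent to~\eqref{eq:C}. It is a
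first-order formula over the ordered field of real numbers with rational
coefficients, and validity of such formulas is decidable by Tarski's
theorem~\cite{Tarski}. \qed
\end{proof}

\end{document}
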